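# What If Verification Skill Lags? A Sharp Speed Threshold for Skill Dynamics under AI Delegation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent model of AI-assisted work lets a myopic worker choose among manual work, verified delegation and pure delegation, with one skill governing both production and verification. Under regularity conditions, skill converges to an explicit limit, and better AI never raises that limit. We determine how far these conclusions extend when production and verification skill start equal and obey the same learning law, but verification skill moves $\omega$ times as fast. The threshold is exactly $\omega=1$. For every $\omega\ge1$, the limits are unchanged under the same conditions, provided that verification gives some practice. For every $\omega<1$, both conclusions fail. Any finite sequence of three outcomes (settling near full skill, oscillating forever, and collapsing to zero) is realized by a single instance along increasing AI qualities, although the one-skill model predicts nearly full skill at all of them. The fragile mechanism is competence sustained by switching between manual work and verification. In the original paper's own example of it, slowing verification skill by 0.5% changes the limit from 0.908 to 0. In the same example, for every $\omega<1$, a long enough spell of compulsory manual practice causes collapse.

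## 1 Introduction

Reviewing an AI's output takes skill, and skill depends on what the reviewer practices. Anonymous (2026), henceforth CVSS, model this feedback with a worker who repeatedly picks the workflow of highest current utility. They identify two ways to sustain an intermediate level of skill. Verification and repair may offset forgetting. Alternatively, the worker may hover at a boundary, working manually just below it and delegating just above it. They also prove that better AI cannot raise long-run skill.

These results use one number for both the ability to produce and the ability to check. CVSS name separating the two as a next step. There is reason to expect different rates of change: retention studies, for instance, find less decay on recognition tests than on recall tests (Arthur et al., 1998). A difference in speed might seem harmless, because it moves no interior steady state. We ask: *for which relative speeds do the one-skill predictions remain true?*

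**Related work.** Huang et al. (2026) distinguish production from verification ability, but both are fixed. Huang & Vishnoi (2026) study evolving skill, including a multi-skill variant, without a verification workflow. Gan (2026) models evaluation skill as a product of execution practice, and Gan & Gan (2026) show that better automated checking lowers investment in human checking. Lambiotte (2026) gives one skill different learning and erosion rates. Singh et al. (2026) find that AI progress can raise a forward-looking firm's investment in skill. Our reversal involves no investment motive.

Two ideas come from elsewhere. The distinction between attracting and repelling switching surfaces is classical (Filippov, 1988), and Sieber & Kowalczyk (2010) show that an added lagging variable can destabilize an equilibrium on such a surface. Theorem 3.2(b) is an instance of that mechanism. Cycles driven by two stocks with different depreciation rates appear in the theory of addiction (Becker & Murphy, 1988; Dockner & Feichtinger, 1993). To our knowledge, the global results below are new.

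**Our contributions.** We add one parameter to CVSS, the relative speed $\omega$ of verification skill, and study workers whose two skills are initially equal.

For $\omega\ge1$, every regular instance with positive verification practice keeps its one-skill limits from all non-tie initial skills (Theorem 3.1). For every $\omega<1$, long-run outcomes can follow any prescribed finite pattern of settling, oscillation and collapse as AI improves (Theorem 3.4). The one-skill model therefore lies exactly at the edge of the range of speeds on which its convergence and monotonicity theorems hold.

The two sustaining mechanisms behave differently. A stable verified equilibrium is a floor on both skills at every speed. A nondegenerate switching boundary becomes repelling below an explicit critical speed (Theorem 3.2).

The failure also occurs in examples we did not tune. In CVSS's own example of boundary support, the critical speed is about 0.958, and below it every equal-skill start other than two tie points collapses. Highly skilled workers in that example collapse for every $\omega<1$, and so do workers given enough compulsory practice (Theorem 3.3). Finally, better AI can prevent collapse within CVSS's parametric families (Proposition 3.5).

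## 2 Model

**Primitives.** An *instance* consists of the primitives of CVSS. The reliabilities $r_m,r_v:[0,1]\to[0,1]$ are $C^1$, nondecreasing and concave, and $\ell_M=1-r_m$. The generation, self-checking and inspection costs $c_g,c_s,c_v\ge0$ are $C^1$ and nonincreasing. The AI's error rate $\varepsilon_a$ and severity $\bar\ell_a$ lie in $[0,1]$ and are $C^1$ and nonincreasing in AI quality $\theta_a$. The constants are $\gamma,k_a\ge0$, $\lambda\in[0,1]$, a decay rate $\Delta>0$ and a verification-practice rate $\kappa$. **We assume $\kappa>0$ throughout**; CVSS also allow $\kappa=0$.

**Workflow choice.** Let $x$ be production skill and $y$ verification skill. An AI error is detected and repaired with probability $q=q(y)=\varepsilon_ar_v(y)$. Manual work $M$, verified delegation $V$ and pure delegation $P$ have utilities
$$
\begin{aligned}
U_M&=-\ell_M(x)-\gamma[c_g(x)+c_s(y)],\\
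U_V&=-(\varepsilon_a-q)\bar\ell_a-q\,\ell_M(x)-\gamma[k_a+c_v(y)+\lambda q\,c_g(x)],\\
U_P&=-\varepsilon_a\bar\ell_a-\gamma k_a .
\end{aligned}
$$
Write $D=U_V-U_M$.

**Skill dynamics.** The learning signals for a skill at level $s$ are
$$
\begin{aligned}
b_M(s;y)&=r_m'(s)+\kappa(1-s),\\
b_V(s;y)&=q(y)r_m'(s)+\kappa(1-s)-(1-q(y))\Delta s,\\
b_P(s;y)&=-\Delta s .
\end{aligned}
$$
Let $X=\operatorname{logit}x$ and $Y=\operatorname{logit}y$, where $\operatorname{logit}s=\ln\frac{s}{1-s}$. A *path* at speed $\omega>0$ is an absolutely continuous solution of
$$
\dot X=\sum_A\pi_A\,b_A(x;y),\qquad \dot Y=\omega\sum_A\pi_A\,b_A(y;y),\tag{1}
$$
where $\pi(t)$ is a measurable probability vector supported on the workflows optimal at $(x(t),y(t))$. Paths exist, and they include all vanishing-step limits under any tie rule (Appendix G). Our results hold for *every* path. A path *starts from $\theta_0$* if $x(0)=y(0)=\theta_0\in(0,1)$. It *collapses* if $(x,y)\to(0,0)$.

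**Relation to the one-skill model.** On the diagonal $x=y=\theta$, the utilities are those of CVSS, and their drifts are $f_A(\theta)=\theta(1-\theta)b_A(\theta;\theta)$. At $\omega=1$ the diagonal is invariant, which recovers their model. Following their Assumption C.3, call an instance *regular* at a given AI quality if, on the diagonal:

1. there are finitely many interior ties, each between exactly two workflows, one uniquely optimal on each side;
2. $f_M>0$ on $(0,1)$;
3. $f_V$ has finitely many zeros where $V$ is uniquely optimal, each with nonzero derivative;
4. both adjacent drifts are nonzero at every tie.

Let $S_V$ be the set of zeros in condition 3 with $f_V'<0$. Let $S_{MV}$ be the set of ties with $M$ on the left, $V$ on the right and $f_M>0>f_V$. We use two results of CVSS for regular instances and non-tie $\theta_0$.

- *Convergence (their Theorems 3.2 and C.4).* The one-skill limit $\theta^\infty(\theta_0)$ is the first point of $S_V\cup S_{MV}\cup\{0,1\}$ in the direction of the initial drift. It equals $\theta_0$ if that drift is zero.
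- *Monotonicity (their Theorems 3.4 and C.7).* If these hypotheses hold at two AI qualities and the drifts are locally Lipschitz, then $\theta^\infty(\theta_0)$ is weakly lower at the higher quality.

## 3 Theoretical Results

**Convergence when verification keeps pace.** The one-skill predictions extend to all faster verification.

**Theorem 3.1 (Fast verification).** *Let the instance be regular, let $\theta_0$ be a non-tie, and let $\omega\ge1$. Every path from $\theta_0$ converges to $(\theta^\infty(\theta_0),\theta^\infty(\theta_0))$. Hence, under the hypotheses of CVSS's monotonicity theorem, better AI raises neither long-run skill.*

A change of coordinates explains the threshold. Put $\beta=1/\omega-1$, and for $\omega\ne1$ put $H=(Y/\omega-X)/\beta$. Whichever workflow is used, $H$ moves toward $Y$, so it acts as a lagging record of verification skill. Moreover,
$$
X=Y+\beta\,(Y-H).\tag{2}
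$$
For $\omega>1$, production skill lies between current and lagged verification skill, and a comparison argument applies. For $\omega<1$, production skill extrapolates the recent trend. Higher production skill favors workflows with more practice, so the trend reinforces itself.

**Which sustaining mechanism survives.** Call a point *repelling* if it has a neighborhood such that any path located elsewhere in that neighborhood leaves it without first visiting the point. No path starting elsewhere can reach or converge to a repelling point.

**Theorem 3.2 (Floors and critical speeds).**

*(a) If $z\in S_V$, then $[z,1)^2$ is forward invariant for every $\omega>0$.*

*(b) Let $\tau\in S_{MV}$, and set $a_x=-\partial_xD(\tau,\tau)$ and $a_y=\partial_yD(\tau,\tau)$. Assume $r_m'(\tau)>0$ and that the crossing is transversal, $a_y>a_x$. Then $\omega^*=a_x/a_y$ lies in $(0,1)$. The point $(\tau,\tau)$ is asymptotically stable for $\omega>\omega^*$ and repelling for $\omega<\omega^*$.*

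At a boundary, manual practice raises production skill, which favors more manual work. It also raises verification skill, which favors delegation. The boundary holds only if the second effect acts quickly enough.

**Collapse in the example of CVSS.** Case I of their Proposition D.1 is the instance
$$
\begin{gathered}
r_m=r_v=2\theta-\theta^2,\quad \varepsilon_a=\bar\ell_a=\tfrac12,\quad(\gamma,\lambda,k_a,\kappa,\Delta)=(\tfrac34,\tfrac7{10},0,\tfrac54,3),\\
c_g=c_v=\tfrac1{10}+\tfrac25(1-\theta),\qquad c_s=\tfrac1{25}+\tfrac1{20}(1-\theta).
\end{gathered}\tag{3}
$$
Manual work is optimal between $\tau^-\approx0.871$ and $\tau^+\approx0.908$. In the one-skill model every $\theta_0>\tau^-$ converges to $\tau^+$, including their featured value $\theta_0=0.99$.

**Theorem 3.3 (Collapse of boundary-supported competence).** *In instance (3), the critical speed of $\tau^+$ satisfies $0.957<\omega^*<0.959$, and the following hold.*

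*(a) If $\omega<\omega^*$, every path from every $\theta_0\notin\{\tau^-,\tau^+\}$ collapses.*

*(b) If $\omega<1$ and $\beta\,(\operatorname{logit}\theta_0-\operatorname{logit}\tau^+)\ge1/100$, every path from $\theta_0$ collapses. This includes $\theta_0=0.99$ for all $\omega\le0.995$.*

*(c) Suppose a worker at $(\tau^+,\tau^+)$ must work manually for a time $t_0$ and then chooses freely. If $\omega\ge1$, she converges back to $(\tau^+,\tau^+)$ for every $t_0$. If $\omega<1$, she collapses for all sufficiently large $t_0$.*

For $\omega^*<\omega<1$, workers near $0.908$ keep their skill while sufficiently better workers lose all of it. An expert's production skill decays ahead of her verification skill. When she reaches the range where manual work would have stopped the decline, she is still too good a reviewer, and already too weak a producer, to choose it. Compulsory practice puts a stable worker on this same course.

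**Effects of AI quality.** In the one-skill model, the AI qualities that cause collapse from a given start lie above those that do not. An arbitrarily small lag removes this ordering.

**Theorem 3.4 (Arbitrary response to AI quality).** *Fix $\omega\in(0,1)$, $\delta\in(0,1)$, and a finite sequence $\sigma_1,\dots,\sigma_n$ of labels from {settle, oscillate, collapse}. There are an instance with smooth primitives, an initial skill $\theta_0>1-\delta$, and AI qualities $\theta_a^1<\dots<\theta_a^n$ with the following properties.*

*At each $\theta_a^j$, the instance is regular, $\theta_0$ is a non-tie, and the one-skill limit is a boundary $\tau_j>1-\delta$. At speed $\omega$, every path from $\theta_0$*

- *converges to $(\tau_j,\tau_j)$ if $\sigma_j$ is settle;*
- *stays in $(1-\delta,1)^2$ and has no limit if $\sigma_j$ is oscillate;*
- *collapses if $\sigma_j$ is collapse.*

*The instance differs from (3) only in $c_s$, $c_v$ and $\bar\ell_a$, so its learning signals are those of (3).*

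Thus better AI can raise long-run skill from $0$ to above $1-\delta$, essentially the largest violation possible, and it can do so any finite number of times. With Theorem 3.1, this shows that each of the two CVSS conclusions holds for all admissible instances at speed $\omega$ if and only if $\omega\ge1$.

**Parametric illustration.** Theorem 3.4 uses tailored costs and small changes in AI quality. A reversal also occurs in the reliability and cost families of CVSS, with a large change in quality.

**Proposition 3.5 (Better AI prevents collapse).** *Take*
$$
\begin{gathered}
r_m=r_v=\theta,\quad\varepsilon_a=\tfrac12,\quad\bar\ell_a=1-\theta_a,\quad(\gamma,\lambda,k_a,\kappa,\Delta)=(1,0,0,\tfrac14,5),\\
c_s=0,\qquad c_g=\tfrac16+5\xi^2,\qquad c_v=\tfrac16+\tfrac{11}2(1-\theta)^2 .
\end{gathered}
$$
*For every $\omega\in(21/31,1)$ and all sufficiently small $\xi>0$:*

- *At $\theta_a=0$, every path from $\theta_0\in[0.9,0.99]$ collapses, although the one-skill limit is $1-\xi$.*
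- *At $\theta_a=1/2$, there is an asymptotically stable point $(\tau,\tau)$, and $\tau\to0.95$ as $\xi\to0$.*

For $\theta_0$ near $\tau$, halving the severity of AI errors therefore raises long-run skill from $0$ to about $0.95$.

## 4 Robustness and Interpretation

The collapse results do not require the two skills to share a learning law exactly, or to start exactly equal.

**Proposition 4.1 (Collapse survives perturbation).** *Suppose $P$ is uniquely optimal on $[0,s_P]^2$ for some $s_P>0$, and every path from a given interior point collapses. Then every path still collapses after a sufficiently small change of the initial point and sufficiently small continuous perturbations, in supremum norm, of the three utilities and six logit drifts. We require only that each $P$-drift stay negative wherever its own skill is positive.*

The proposition applies to each collapsing initial point in Section 3.

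The two mechanisms of CVSS offer different guarantees. A verified equilibrium protects a worker who starts above it, whatever the relative speed. Boundary support depends on that speed, which cannot be inferred from the location of steady states.

## 5 Conclusion, Limitations, and Implications

The convergence and long-run monotonicity theorems of CVSS extend to faster verification skill and to no slower speed. Slower verification permits oscillation, collapse caused by practice, and rescue by better AI.

System (1) is our modeling choice. The counterexamples apply to any class of two-skill models that contains it, whereas Theorem 3.1 uses the common learning law and equal initial skills. We do not extend CVSS's finite-time comparison across AI qualities. The 0.5% figure reflects the narrow manual region in (3) and need not be typical. All results concern deterministic mean dynamics, and we do not estimate $\omega$ for any real task.

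Within the model, a temporary manual-work requirement can preserve skill at $\omega=1$ and destroy it at any lower speed. Evaluations of such requirements should therefore track production and verification ability separately.

## A Details from Section 2: choice and coordinates

Statements about time derivatives hold almost everywhere. Paths are Lipschitz in both skill and logit coordinates. A workflow that is suboptimal at a point is suboptimal nearby.

Order the workflows $P<V<M$. Let $b^-(s)$ and $b^+(s)$ be the least and greatest values of $b_A(s;s)$ over the workflows optimal at $(s,s)$. Then $b^-$ is lower semicontinuous and $b^+$ is upper semicontinuous.

**Lemma A.1 (Monotone choice).**

*(a) $\dot Y\ge\omega b^-(y)$ when $x\ge y$, and $\dot Y\le\omega b^+(y)$ when $x\le y$.*

*(b) If $P$ is not optimal at $(a,a)$, it is not optimal anywhere in $[a,1]^2$.*

*Proof.* We have $U_V-U_P=q(y)B(x)-\gamma c_v(y)$, where $B=\bar\ell_a-\ell_M-\gamma\lambda c_g$ is nondecreasing. Also $U_M-U_V=-(1-q)\ell_M(x)-\gamma(1-\lambda q)c_g(x)$ plus a function of $y$. Both gaps are nondecreasing in $x$. So if $x\ge y$, every workflow optimal at $(x,y)$ ranks at least as high as the lowest one optimal at $(y,y)$. The case $x\le y$ is symmetric. Since $b_P\le b_V\le b_M$, part (a) follows.

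Part (b) follows the argument of CVSS's Lemma C.1. The gap $U_M-U_P$ is nondecreasing in both skills. If $U_V>U_P$ at $(a,a)$, then $B(a)>0$, so $q(y)B(x)\ge q(a)B(a)>\gamma c_v(y)$ on $[a,1]^2$. ∎

Let $W=Y/\omega-X$, so that $\dot W=\sum_A\pi_A[b_A(y;y)-b_A(x;y)]$. By concavity of $r_m$, each $b_A(\cdot\,;y)$ decreases at rate at least $\min\{\kappa,\Delta\}$. Hence, for any mixture of workflows,
$$
\operatorname{sgn}\dot W=\operatorname{sgn}(x-y),\qquad|\dot W|\ge\min\{\kappa,\Delta\}\,|x-y|.\tag{4}
$$
At $\omega=1$, this shows that the diagonal is invariant, and on it we set $H=Y$. Otherwise $H=W/\beta$. By (2) and (4), $\dot H$ has the sign of $Y-H$, and $|\dot H|\ge c|x-y|$ for some $c>0$. Let $h$ be the skill level with logit $H$.

**Lemma A.2 (Limits).**

*(a) If $\int_0^\infty|x-y|\,dt<\infty$, then $x-y\to0$.*

*(b) If a path converges to an interior point, that point is $(s,s)$ with $b^-(s)\le0\le b^+(s)$.*

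*Proof.* Part (a) holds because $x-y$ is Lipschitz. In (b), an off-diagonal limit would make $W$ diverge by (4). A limit with $b^-(s)>0$ or $b^+(s)<0$ would make $Y$ diverge. ∎

## B Proof of Theorem 3.1: fast verification

**Lemma B.1 (Comparison).** *Let $\omega>1$, or let $\omega=1$ and $x=y$. Suppose $0<a<z\le1$, $b^->0$ on $[a,z)$, and initially $\min\{y,h\}\ge a$. Then $\liminf\min\{x,y\}\ge z$.*

*Symmetrically, suppose $0\le z<a<1$, $b^+<0$ on $(z,a]$, and initially $\max\{y,h\}\le a$. Then $\limsup\max\{x,y\}\le z$.*

*Proof.* We prove the first claim. Since $\beta\in(-1,0]$, (2) places $X$ between $Y$ and $H$. Let $m=\min\{Y,H\}$. There are two cases:

- If $Y\le H$, then $x\ge y$, so $\dot m=\dot Y\ge\omega b^-(y)$.
- If $H<Y$, then $\dot m=\dot H\ge c|x-y|$.

So $m$ cannot decrease while $\min\{y,h\}$ lies in the open set $\{b^->0\}$. A level in $[a,z)$, once reached or exceeded, is never lost. If $\sup_t\min\{y,h\}\ge z$, we are done.

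Otherwise $\min\{y,h\}$ increases to some $\ell\in[a,z)$. As $b^-$ has a positive lower bound on $[a,\ell]$, both cases give $\dot m\ge c'|x-y|$ with $c'>0$. Hence $x-y\to0$, and every limit point has the form $(s,s)$ with $s\ge\ell$. If $s<1$, then $Y-H\to0$ along the corresponding times, so $s=\ell$. The limit set is connected, so the path converges to $(\ell,\ell)$ or to $(1,1)$. Lemma A.2 excludes the first, and the second satisfies the claim. ∎

*Proof of Theorem 3.1.* Let $z=\theta^\infty(\theta_0)$. Initially $h=y=\theta_0$.

Suppose the initial drift is positive. Let $s$ be the first point of $[\theta_0,1)$ with $b^-(s)\le0$, if there is one. If $s$ is not a tie, its drift vanishes by continuity, and regularity gives $s\in S_V$. If $s$ is a tie, its left drift is positive and its right drift is negative. The right workflow is not $P$, by Lemma A.1(b), so $s\in S_{MV}$.

No point of $S_V\cup S_{MV}$ has $b^->0$. Therefore $b^->0$ on $[\theta_0,z)$. If $z<1$, then $b^+<0$ immediately to the right of $z$. Lemma B.1 now gives convergence to $(z,z)$. A negative initial drift is handled symmetrically.

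If the initial drift is zero, then $V$ is uniquely optimal nearby, and $\dot y=\omega f_V(y)$ with $|f_V(y)|=O(|y-\theta_0|)$. So $y$ stays constant. Since $b_V(\cdot\,;\theta_0)$ is decreasing and vanishes at $\theta_0$, so does $x$. ∎

## C Proof of Theorem 3.2 and two lemmas on collapse

*Proof of (a).* Choose $a<z$ such that, for $s\in[a,z)$, $V$ is uniquely optimal at $(s,s)$ and $b_V(s;s)>0$. By Lemma A.1(b), $P$ is not optimal on $[a,1]^2$. Suppose $s=\min\{x,y\}\in[a,z)$. Since $b_V$ is nondecreasing in its second argument, the smaller skill receives a signal of at least $b_V(s;y)\ge b_V(s;s)>0$. So the minimum cannot fall below $z$. ∎

*Proof of (b).* As $f_V(\tau)<f_M(\tau)$, we have $q(\tau)<1$. Hence
$$
a_x=(1-q)r_m'(\tau)-\gamma(1-\lambda q)c_g'(\tau)>0,
$$
and $\omega^*\in(0,1)$. Near $(\tau,\tau)$, $M$ is used where $D<0$ and $V$ where $D>0$. At that point, the derivative of $D$ along the field of workflow $A$ is
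$$
f_A(\tau)\,(\omega a_y-a_x).\tag{5}
$$
Thus, in a small neighborhood and off the curve $D=0$, $|D|$ decreases at a rate bounded away from zero if $\omega>\omega^*$. It increases at such a rate if $\omega<\omega^*$.

Let $T=\operatorname{logit}\tau$. On the curve $D=0$,
$$
X-Y=\Big(\frac1{\omega^*}-1+o(1)\Big)(Y-T),\qquad W-\beta T=\Big(\frac1\omega-\frac1{\omega^*}+o(1)\Big)(Y-T).
$$
By (4), while a path is on the curve, $|W-\beta T|$ decays exponentially if $\omega>\omega^*$ and grows exponentially if $\omega<\omega^*$.

For $\omega>\omega^*$, a path starting at small distance $r$ reaches the curve in time $O(r)$, at distance $O(r)$. It then stays on the curve and converges. For $\omega<\omega^*$, a path on the curve moves away from the point until it leaves the curve or the neighborhood. Once it is off the curve, $|D|$ grows until it leaves the neighborhood. ∎

By (5), $\omega<\omega^*$ holds exactly when $D$ has positive derivative along the $V$-field at $(\tau,\tau)$.

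**Lemma C.1 (Overshoot).** *Let $\omega<1$, let $(\tau,\tau)$ be repelling, and let $\theta_0<\tau$. Suppose that on the diagonal $M$ is uniquely optimal on $[\theta_0,\tau)$, and $V$ is uniquely optimal with $b_V(s;s)<0$ on $(\tau,1]$. Then every path from $\theta_0$ reaches a point $(s,s)$ with $s>\tau$.*

*Proof.* Near the diagonal segment $[\theta_0,\tau)$ we have $\dot X>\dot Y$. So the path enters $\{x>y\}$ and cannot return through that segment. While $x>y$, (2) and (4) give $Y>H$ and $\dot H>0$, so $y>\theta_0$. A first return to the diagonal cannot be at $\tau$, so it is above $\tau$.

Suppose there is no return. Near $(1,1)$ we have $\dot Y<0$, and $x>y$ throughout, so $Y$ is bounded. Then $H$ converges and $\int|x-y|\,dt<\infty$. Hence $x-y\to0$ and $Y-H\to0$, and the path converges to an interior diagonal point above $\theta_0$. By Lemma A.2 this point is $(\tau,\tau)$, which is impossible. ∎

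**Lemma C.2 (Descent).** *Let $\omega<1$. Suppose $P$ is uniquely optimal on $[0,s_P]^2$ with $s_P>0$, and $b_V(s;s)<0$ on $[s_P,1]$. Let $\underline D\le D$ be a $C^1$ function, and put $\Gamma=\{x\le y,\ \underline D=0\}$.*

*A path starting in $\{x\le y,\ \underline D>0\}$ stays in that set, with $y$ decreasing, until it meets $\Gamma$. If it never meets $\Gamma$, it collapses. It cannot meet $\Gamma$ if, at every point of $\Gamma$, $P$ is not optimal and $\underline D$ has positive derivative along the $V$-field.*

*Proof.* Where $\underline D>0$, $M$ is not optimal. At a diagonal point with $\underline D>0$, every optimal workflow therefore has a negative signal. So $\dot Y>\dot X$ nearby, and the path cannot cross into $\{x>y\}$. Within the set, $\dot Y$ is negative, and bounded away from zero while $y$ is. Hence $x\le y\to0$ unless the path meets $\Gamma$. Under the last hypothesis, only $V$ would be used just before a first meeting. Then $\underline D$ would be positive and increasing, so it could not reach zero. ∎

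## D Proof of Theorem 3.3: the example of CVSS

Write $u=1-x$ and $w=1-y$. In instance (3), $q=(1-w^2)/2$, and substitution gives
$$
800D=E(u,w):=3+156u-210w+400u^2-179w^2+84uw^2+400u^2w^2 .
$$
Its partial derivatives are
$$
E_u=156+800u+84w^2+800uw^2,\qquad -E_w=210+358w-168uw-800u^2w .
$$
Under $V$,
$$
\dot X=-(\mu-\nu u),\quad\dot Y=-\omega(\mu-\nu w),\qquad\mu=\tfrac32(1+w^2),\quad\nu=\tfrac{15}4+\tfrac12w^2.\tag{6}
$$

**Three basic facts.**

- **(F1)** $b_V(s;s)=\frac54-\frac94s-\frac12s^3<0$ for $s\ge0.6$.
- **(F2)** $P$ is uniquely optimal on $[0,0.6]^2$. There $U_P>-0.252$ and $U_M\le-0.16-0.195$. The expected loss under $V$ is at least $w^2/4+0.08(1-w^2)>0.107$, so $U_V<-0.107-0.195$.
- **(F3)** $P$ is not optimal on $[0.85,1]^2$. There $U_M\ge-0.0225-\frac34(0.16+0.06)>-\frac14\ge U_P$.

These facts remain true if $\bar\ell_a\in[\frac12,\frac12+\frac1{400}]$, if $c_s$ is any admissible cost that is at most $0.06$ on $[0.85,1]$, and if $c_v$ is changed only above $0.6$.

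Suppose also that $c_v$ is strictly decreasing, and that the diagonal restriction of $D$ is negative on one interval with endpoints in $(0.85,1)$ and positive outside its closure. Then the instance is regular, with workflow order $P,V,M,V$. Indeed, $qB-\gamma c_v$ is strictly increasing wherever it is nonnegative, so there is exactly one $P/V$ tie. That tie lies in $(0.6,0.85)$, where (F1) applies.

**The boundary and its critical speed.** The polynomial
$$
p(w)=E(w,w)=3-54w+221w^2+84w^3+400w^4
$$
is strictly convex on $[0,1]$. It is positive at $0.0916$ and $0.13$, and negative at $0.0917$ and $0.11$. Its roots $w^\pm=1-\tau^\pm$ therefore satisfy $0.0916<w^+<0.0917$ and $0.11<w^-<0.13$.

Let $\rho(w)$ be $E_u/(-E_w)$ evaluated at $(w,w)$:
$$
\rho(w)=\frac{156+800w+84w^2+800w^3}{210+358w-168w^2-800w^3}.
$$
On $[0,0.13]$, the numerator is below $270$ and has derivative at least $800$. The denominator is at least $210$ and has derivative at most $358$. So $\rho$ is increasing, and evaluation at $0.0916$ and $0.0917$ gives $0.957<\omega^*=\rho(w^+)<0.959$.

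Take $\underline D=D$ and $s_P=0.6$ in Lemma C.2. On $\Gamma$ we have $u\ge w$ and $E=0$, so $p(w)\le0$ and $w\in[w^+,w^-]$. Since $p(0.11)>-0.0956$ and $|p'(0.11)|<0.21$, convexity gives $p>-0.1$ on $[0.09,0.13]$. Also $E_u\ge228$ for $u\ge0.09$. Hence, on $\Gamma$,
$$
w^+\le w\le0.13,\qquad0\le u-w\le\tfrac1{2280},\qquad u<0.131.\tag{7}
$$

**Part (a).** By (6), $\dot u=g(u)$ and $\dot w=\omega g(w)$ under $V$, where $g(s)=s(1-s)(\mu-\nu s)$. At a point of $\Gamma$ we have $\mu+\nu<5.3$, so $g'(s)\ge\mu-2(\mu+\nu)s>0$ on $[0,0.131]$. Thus $g(u)\ge g(w)>0$.

The ratio $E_u/(-E_w)$ increases in $u$, so on $\Gamma$ it is at least $\rho(w)\ge\omega^*$. Along the $V$-field on $\Gamma$, therefore,
$$
\dot E=E_u\,g(u)+\omega E_w\,g(w)\ge(-E_w)\,g(w)\,(\omega^*-\omega)>0 .
$$
By (F3) and Lemma C.2, every path from $\theta_0\notin[\tau^-,\tau^+]$ collapses. A path from $\theta_0\in(\tau^-,\tau^+)$ reaches the diagonal above $\tau^+$, by Theorem 3.2(b) and Lemma C.1, and then collapses.

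**Part (b).** By Lemma C.2, it suffices to rule out a first meeting with $\Gamma$, say at time $t_1$. Before $t_1$, $M$ is unused, so $u$ increases whenever $u\le0.15$. By (7), $w\le u<0.131$ on $[0,t_1]$. By (F3), only $V$ is used before $t_1$.

Put $d=Y-X\ge0$. Since $d\ge\ln(u/w)\ge1-w/u$, equation (6) gives
$$
\dot d=(1-\omega)(\mu-\nu w)-\nu(u-w)\ge-\beta\dot Y-\nu u\,d .
$$
In this range $\nu\le3.76$ and $\mu-\nu u\ge1$, so $\dot u\ge0.86u$. Hence
$$
\int_0^{t_1}\nu u\,dt\le\frac{3.76\cdot0.131}{0.86}<0.58 .
$$
We have $d(0)=0$, $\dot Y<0$ and $y(t_1)\le\tau^+$. An integrating factor then gives
$$
d(t_1)\ge e^{-0.58}\,\beta\,(\operatorname{logit}\theta_0-\operatorname{logit}\tau^+)>0.0055 .
$$
But (7) gives $d(t_1)\le(u-w)/(0.09\cdot0.91)<0.0054$, a contradiction.

For $\theta_0=0.99$ and $\omega\le0.995$, the logit gap exceeds $2.28$ and $\beta\ge1/199$, so the hypothesis holds.

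**Part (c).** Let $\omega\ge1$. During the manual spell $Y$ increases and $H$ moves toward it, so $y,h\ge\tau^+$ at release. Since $b^->0$ on $(\tau^-,\tau^+)$ and $b^+<0$ on $(\tau^+,1)$, Lemma B.1 gives convergence to $(\tau^+,\tau^+)$.

Let $\omega<1$. During the spell, $\dot X=\frac{13}4u$ and $\dot Y=\frac{13}4\omega w$. Both skills tend to $1$, and $x\ge y$. Put $C=\ln\frac1{\omega\tau^+}$. If $X-Y=\ln\frac wu+\ln\frac xy$ exceeded $C$, then $u<\omega w$ and $X-Y$ would be decreasing. So $-C\le d\le0$ at release.

Near $(1,1)$ only $V$ is optimal, and $\dot d\ge1-\omega$ there while $d\le0$. Logits move at bounded speed. For large $t_0$, the path thus stays near $(1,1)$ long enough to reach the diagonal, within time $C/(1-\omega)$. The skill at which it does so tends to $1$ as $t_0\to\infty$, and part (b) applies. ∎

## E Proof of Theorem 3.4: arbitrary response to AI quality

We first shrink the manual region of (3) until collapse occurs at speed $\omega$. We then modify the inspection cost at $n$ separated scales, one for each AI quality.

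**Step 1: a collapsing family.** Let $w_*=\frac12\min\{\delta,\frac1{10}\}$ and $\theta_*=1-w_*$. Let $l(w)=p(w_*)+p'(w_*)(w-w_*)$ be the tangent to $p$ at $w_*$. Replace $c_s$ by $c_s-l(w)/600$, which equals
$$
\frac{21+221w_*^2+168w_*^3+1200w_*^4+(30-p'(w_*))\,w}{600}.
$$
Since $-54\le p'(w_*)<0$, this cost is positive, decreasing in skill, and below $0.06$ for $w\le0.15$. Set $\bar\ell_a=\frac12+\frac\alpha{400}$, where $\alpha=1-\theta_a$. The gap $U_V-U_M$ becomes
$$
\underline D_\alpha=\frac{E(u,w)-l(w)-\alpha w^2}{800}.
$$
Its diagonal restriction is strictly convex. At $\alpha=0$ it has a double zero at $\theta_*$. For small $\alpha>0$ it has two simple zeros, which tend to $\theta_*$ as $\alpha\to0$. Since $\partial_x\underline D_\alpha\le-156/800$, the set $\Gamma_\alpha=\{x\le y,\ \underline D_\alpha=0\}$ shrinks to $(\theta_*,\theta_*)$ as well.

At that point $\partial_y\underline D_0=-\partial_x\underline D_0$. So the derivative of $\underline D_0$ along the $V$-field is $(1-\omega)f_V(\theta_*)\,\partial_x\underline D_0>0$. By continuity, there are $\bar\alpha\in(0,1)$ and an open interval $I\ni\theta_*$, contained in $(\max\{1-\delta,0.9\},1)$, such that for $0<\alpha<\bar\alpha$:
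$$
\Gamma_\alpha\subset I^2,\quad\text{and }\underline D_\alpha\text{ has positive derivative along the }V\text{-field on }I^2.\tag{8}
$$

Fix $\alpha_0\in(0,\bar\alpha)$. Let $\theta_0$ be the upper diagonal zero of $\underline D_{\alpha_0}$, and put $L=\operatorname{logit}\theta_0$. From now on we use the coordinates $(Y,H)$. Choose a square neighborhood $\mathcal N$ of $(L,L)$ lying in $I^2$, an open interval $J\subset(0,\bar\alpha)$ around $\alpha_0$, and constants $\Lambda,\zeta>0$, such that on $\mathcal N$ and for $\alpha\in J$,
$$
|\partial_Y\underline D_\alpha|+|\partial_H\underline D_\alpha|\le\Lambda,\qquad\frac{d}{dY}\underline D_\alpha(Y,Y)\ge2\zeta,\qquad\zeta<0.3\,y(1-y).
$$

**Step 2: the inspection cost.** Let $\Phi_{\rm collapse}=0$. For a large $R\ge2$, choose smooth functions $\Phi_{\rm settle}$ and $\Phi_{\rm oscillate}$, supported in $[\frac14,R]$, that satisfy
$$
0\le\Phi\le5\Lambda,\qquad\Phi'\ge-\zeta,\qquad\Phi(1)=2\Lambda,\qquad\Phi(2)=4\Lambda .
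$$
Require also that $\Phi_{\rm oscillate}'(1)=0$, and that $\Phi_{\rm settle}(t)\le2\Lambda t$ on $[0,1]$ and $\Phi_{\rm settle}(t)\ge2\Lambda t$ on $[1,2]$. Such functions exist because $R$ can be taken large enough for a slow return to zero.

For small $\eta>0$, set $\eta_j=\eta(8R)^{-j}$ and
$$
\varphi(Y)=\sum_{j=1}^n\eta_j\,\Phi_{\sigma_j}\!\Big(\frac{Y-L}{\eta_j}\Big).
$$
The summands have disjoint supports, so $\varphi'\ge-\zeta$. Replace $c_v$ by $c_v-\varphi/\gamma$. For small $\eta$ this cost is positive. It is strictly decreasing, since $d\varphi/dy>-0.3$ and $\gamma c_v'=-0.3$ in (3). The new gap is $D=\underline D_\alpha+\varphi\ge\underline D_\alpha$.

Let $T_j=L+\eta_j$, and let $\tau_j$ be the skill with this logit. The gap is affine and strictly decreasing in $\alpha$, so a unique $\alpha_j$ makes it vanish at $(\tau_j,\tau_j)$. Take $\eta$ so small that all $\alpha_j\in J$ and $[L,L+R\eta_1]^2$ lies in the interior of $\mathcal N$.

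On the window $[L,L+R\eta_1]$, the diagonal restriction of $D$ has slope at least $\zeta$. Outside the open window it equals that of $\underline D_\alpha$, which is convex in skill. So at $\alpha_j$ it is negative exactly on an interval that contains $\theta_0$ and has upper endpoint $\tau_j$, and it is positive outside the closure. By Appendix D, the instance is regular, and the one-skill limit from $\theta_0$ is $\tau_j$.

At $\alpha_j$ we have $D(\tau_{j+1},\tau_{j+1})<0$, so $\alpha_{j+1}<\alpha_j$. The qualities $\theta_a^j=1-\alpha_j$ are therefore increasing.

**Step 3: the outcomes.** Fix $j$ and set $\alpha=\alpha_j$.

*Collapse.* Here $\varphi$ vanishes near $T_j$, so $D$ and $\underline D_\alpha$ have the same signs on the diagonal. By (8) and (5), $(\tau_j,\tau_j)$ is repelling. Lemma C.1 brings the path to the diagonal above $\tau_j$, where $\underline D_\alpha>0$. Lemma C.2 then gives collapse, using (8) and (F1)–(F3).

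For the other two labels, put $m=\max\{|Y-T_j|,|H-T_j|\}$. Initially $m=\eta_j$. On $\mathcal N$,
$$
\big|D-(\varphi(Y)-\varphi(T_j))\big|\le\Lambda m .
$$
If $|H-T_j|>|Y-T_j|$, then $H$ moves toward $Y$, so $\dot m\le-c|x-y|$. Suppose instead that $|Y-T_j|=m>0$ and
$$
(\varphi(Y)-\varphi(T_j))\operatorname{sgn}(Y-T_j)>\Lambda|Y-T_j|.\tag{9}
$$
Then $D$ has the sign of $Y-T_j$. On $\mathcal N$, $P$ is not optimal, $M$ raises $Y$, and $V$ lowers it. So $m$ decreases, at a rate bounded away from zero.

We have $\varphi(L)=0$, $\varphi(T_j)=2\Lambda\eta_j$ and $\varphi(L+2\eta_j)=4\Lambda\eta_j$. Hence (9) holds whenever $|Y-T_j|$ is close to $\eta_j$. It follows that the square $Q=\{m\le\eta_j\}$ is forward invariant. By Lemma A.2, its only possible limit is $(\tau_j,\tau_j)$.

*Oscillate.* Since $\varphi'(T_j)=0$, (8) and (5) show that $(\tau_j,\tau_j)$ is repelling. The path stays in $Q\subset I^2$ and has no limit.

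*Settle.* We check (9) for all $Y\ne T_j$ in $[L,L+2\eta_j]$. The summands with index below $j$ vanish there. For $Y\ge L+\eta_j/8$, those with index above $j$ vanish too, and (9) follows from the choice of $\Phi_{\rm settle}$. For $Y<L+\eta_j/8$, we have $\varphi(Y)\le5\Lambda\eta_{j+1}<\Lambda\eta_j$, which again gives (9).

Therefore $\dot m\le-c'|x-y|$ throughout $Q$, for some $c'>0$. So $m$ converges, $x-y\to0$ and $Y-H\to0$. Then $|Y-T_j|$ converges, and by continuity so does the path. Its limit is $(\tau_j,\tau_j)$. ∎

## F Proof of Proposition 3.5: a parametric reversal

With $u=1-x$ and $w=1-y$,
$$
2D=(1+w)u-\bar\ell_aw-11w^2+10\xi^2,\qquad b_V(s;y)\le\tfrac34-\tfrac{11}4s .
$$
Manual work beats $P$ exactly when $u<\bar\ell_a/2-\frac16-5\xi^2$.

**Better AI, $\bar\ell_a=\frac12$.** On the diagonal, $2D=w/2-10w^2+10\xi^2$. Its positive root tends to $\frac1{20}$ as $\xi\to0$, and $P$ is not optimal there. This is a transversal boundary in $S_{MV}$, with
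$$
\omega^*=\frac{1+w}{1/2+21w}\longrightarrow\frac{21}{31}.
$$
Theorem 3.2(b) gives asymptotic stability.

**Worse AI, $\bar\ell_a=1$.** Now $2D=(1+w)(u-w)+10(\xi^2-w^2)$. The diagonal workflow order is $P,M,V$, and for small $\xi$ the manual interval contains $[0.9,0.99]$. Its upper boundary $1-\xi$ is the one-skill limit. The critical speed there is $(1+\xi)/(1+21\xi)$, which exceeds $\omega$ for small $\xi$. By Lemma C.1, the path reaches a diagonal point with $u=w=w_0<\xi$.

Fix $\chi\in(1,1/\omega)$. Since $b_V(1;1)<0$, we can choose $\delta_0<\min\{\frac1{10},\frac{\chi-1}{20}\}$, independently of $\xi$, such that the $V$-field satisfies $\dot X\le\chi\dot Y<0$ whenever $u,w\le\delta_0$. In this square $P$ is not optimal. Take $\xi<\delta_0$.

Follow the $V$-orbit from $u=w=w_0$ until $u=\delta_0$. Along it, $w\le u$ and $\dot u\ge\chi\dot w$, so $u-w\ge(\chi-1)(w-w_0)$. For $w\le\xi$ this gives $D>0$ directly. For $w>\xi$,
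$$
u-w>20\delta_0(w-\xi)\ge10(w^2-\xi^2),
$$
and again $D>0$. So $V$ is uniquely optimal along the orbit, and the path follows it. When $u=\delta_0$,
$$
Y\ge\Big(1-\frac1\chi\Big)\operatorname{logit}(1-w_0)+\frac1\chi\operatorname{logit}(1-\delta_0),
$$
which tends to infinity as $\xi\to0$.

From then on, $\dot X\le-0.075$ while $D>0$ and $x\ge0.3$. This brings $x$ to $0.3$ within a time bounded independently of $\xi$. Over such a time $w=o(1)$, so $2D\ge\delta_0-o(1)>0$ does persist. Finally, for $x<\frac13$ we have $U_V-U_P\le x/2-\frac16<0$ and $U_M<U_P$. So $P$ is used forever, and the path collapses. ∎

## G Proof of Proposition 4.1 and existence of paths

For small perturbations, $P$ remains uniquely optimal on $[0,s_P]^2$, and any path that enters this square collapses. If the proposition failed, there would be perturbations tending to zero and corresponding paths that never enter the square.

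These paths are uniformly Lipschitz in logit coordinates. Pass to a subsequence along which they converge locally uniformly and their mixtures converge weak-$*$ to some $\pi$. The limit solves (1) with mixture $\pi$.

Suppose a workflow is suboptimal along the limit at time $t$. Then it is suboptimal along all late members of the sequence on a fixed time interval around $t$, so $\pi$ gives it no weight there. The limit is therefore a path of the original system from the original point. It never enters $[0,s_P)^2$, which contradicts collapse. ∎

The same compactness argument applies to Euler polygons with vanishing step size and any tie rule. It shows that paths exist and that every vanishing-step limit is a path.
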